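# Sharp error estimates for optimal control problems with constraints on the gradient of the state on nonconvex polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements on quasi-uniform meshes for the distributed control of Poisson's equation with homogeneous Dirichlet data, the usual $L^2$ cost functional, and the constraint $|\nabla u|\le 1$. The domain is an arbitrary nonconvex Lipschitz polyhedron in $\mathbb R^3$. Let $\omega$ be its smallest reentrant dihedral angle and $\beta=1-\pi/\omega$.

We prove that the optimal cost converges with order $\beta$, and the optimal control with order $\beta/2$ in $L^2$. The vertices do not affect these orders, and nothing is assumed about the active set.

Both orders are best possible on every such polyhedron. For a suitable desired state, the cost error is at least $ch^\beta$ on all quasi-uniform families of meshes. On certain quasi-uniform families the control error is at least $ch^{\beta/2}$, although the control can be approximated with order $\beta$.

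**Mathematics Subject Classification (2020).** 49M25, 65N15, 65N30, 35J86.

**Keywords.** gradient state constraints, finite elements, nonconvex polyhedra, edge singularities, sharp convergence rates.

## 1. Introduction

Bounds on the gradient of the state enter optimal control when thermal or mechanical stresses must be limited. Stresses concentrate at reentrant edges, where such a bound conflicts with the singularities of the state equation. This article determines how fast the standard finite element discretization converges in this situation, for Poisson's equation on a three-dimensional polyhedron.

Optimality conditions on smooth domains in $\mathbb R^n$ were derived by Casas and Fernández [2]. Their controls lie in $L^p$ with $p>n$, so that the states are continuously differentiable. The error analyses in [4, 10, 15] secure this regularity through an $L^p$ cost or through control bounds, and they need a smooth or suitably convex domain. The same holds for the planar nonconforming method in [16].

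Nonconvex domains were first treated by Wollner. In [18] he proved existence on polygons and polyhedra, and derived optimality conditions, excluding certain edge angles in three dimensions. In [19], which is our starting point, he considered a polygon with one reentrant angle $\omega$ and an $L^p$ cost, $p>2$. For the cost he obtained a convergence order equal to a fraction of $1-\pi/\omega$. His argument rests on the fact that a bounded gradient forces a single singular coefficient to vanish.

On a polyhedron that coefficient becomes a function on each reentrant edge, and the edges interact at the vertices. With the $L^2$ cost there is a further obstacle: the feasible controls have empty interior even on smooth domains. We know of no published convergence rate for gradient constraints on nonconvex polyhedra. For linear elements on quasi-uniform meshes of any nonconvex Lipschitz polyhedron, Theorem 5.1 gives

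$$|\bar J-\bar J_h|\le Ch^{1-\pi/\omega},\qquad \|\bar q-\bar q_h\|_{L^2}\le Ch^{(1-\pi/\omega)/2}.$$

Here $\bar J$ and $\bar q$ are the optimal cost and control, and $\omega$ is the *smallest* reentrant dihedral angle. Thus the edge with the mildest singularity decides the rate.

Theorem 6.1 shows that neither exponent can be improved in this class of meshes. In particular, the square root lost in passing from the cost to the control is a property of the method. It can be triggered by a bounded oscillation of the mesh size along an edge, with wavelength $h^{1/2}$. We do not treat $L^p$ costs with $p\neq2$, and we do not claim that our estimate for the state is sharp.

Several tools are borrowed. We view the problem as a fourth order variational inequality, as in [1, 16], and use the Moreau–Yosida penalty of [11, 19]. Lemma 3.3 combines Frehse's difference quotient method [8] with Bernstein's device for gradient bounds. Power weights for the biharmonic operator are taken from the work of Maz'ya, see [13], and weighted finite element norms from Nitsche [14]. Estimates related to Lemma 4.1, in smooth or convex domains, are found in [5, 6].

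Section 2 states the problem and its discretization. Section 3 uses regularization to describe the solution near edges and vertices. Section 4 constructs feasible discrete states, and Section 5 proves the error estimates. Section 6 shows that they are sharp.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain whose boundary is locally a Lipschitz graph. Its interior dihedral angles $\omega_e$ lie in $(0,2\pi)\setminus\{\pi\}$. If $\Omega$ is nonconvex, we set

$$\omega=\min\{\omega_e:\omega_e>\pi\},\qquad \lambda=\pi/\omega,\qquad \beta=1-\lambda\in(0,\tfrac12).$$

If $\Omega$ is convex, $\beta$ denotes any fixed number in $(0,\frac12)$.

Let $S$ be the union of the closed edges and $\mathcal Y$ the set of vertices. We write $d,\rho,r$ for the distances to $\partial\Omega$, $S$, $\mathcal Y$, respectively. The norms of $L^2(\Omega)$ and $L^2(D\cap\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_D$. We put $Q=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $X=H^2(\Omega)\cap V$.

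Given $u^d\in Q$, the problem is

$$\min_{Q\times V}\ J(q,u)=\tfrac12\|u-u^d\|^2+\tfrac12\|q\|^2\quad\text{subject to}\quad -\Delta u=q,\quad |\nabla u|\le1\ \text{ a.e. in }\Omega. \tag{2.1}$$

The feasible states form a nonempty closed convex subset $\mathcal K$ of the Hilbert space $\{v\in V:\Delta v\in Q\}$. Hence there is a unique solution $(\bar q,\bar u)$, whose cost we denote by $\bar J$. With $f=u^d-\bar u$, it is characterized by

$$(\bar q,-\Delta v)-(f,v)\ge\|\bar q\|^2-(f,\bar u)\qquad\forall v\in\mathcal K. \tag{2.2}$$

If $v\in V$ and $|\nabla v|\le1$, the zero extension of $v$ is 1-Lipschitz, so that

$$|v|\le d\le\rho\le r. \tag{2.3}$$

On a polyhedron one has Grisvard's identity (see [3]),

$$\|D^2v\|=\|\Delta v\|\qquad\forall v\in X. \tag{2.4}$$

**Lemma 2.1.** *We have $\mathcal K\subset X$.*

*Proof.* Choose smooth functions $\eta_\delta$ with $\eta_\delta=0$ for $\rho<\delta$, $\eta_\delta=1$ for $\rho>2\delta$, and $|D^k\eta_\delta|\le C\delta^{-k}$. For $v\in\mathcal K$, regularity in the interior and at flat faces gives $\eta_\delta v\in X$. By (2.3) and $|\{\rho<2\delta\}|\le C\delta^2$, we have $\|\Delta(\eta_\delta v)\|\le\|\Delta v\|+C$. Apply (2.4) and let $\delta\to0$. □

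Near an edge we use cylindrical coordinates $(\rho,\theta,z)$, in which $\Omega$ is the wedge $W=\{0<\theta<\omega_e\}$. Every compactly supported $v\in H^2(W)\cap H_0^1(W)$ satisfies

$$\|\rho^{-2}v\|_{L^2(W)}+\|\rho^{-1}\nabla v\|_{L^2(W)}\le C\|D^2v\|_{L^2(W)}. \tag{2.5}$$

This is Poincaré's inequality on the arcs where $\rho$ and $z$ are constant. It applies to $\nabla v$ because the values of $\nabla v$ at the two ends of an arc are multiples of two linearly independent normals.

Since $\Omega$ is a cone near each vertex, we can cover $\overline\Omega\setminus\mathcal Y$ by balls $B_j=B(x_j,t_j)$ with the following properties.

- On $8B_j$, the distance $r$ is comparable to $t_j$.
- The number of radii in any interval $[t,2t]$ is bounded. In particular $\sum_jt_j^\varepsilon<\infty$ for all $\varepsilon>0$.
- Either $8B_j\cap S=\emptyset$, or $x_j$ lies on an edge and $\Omega$ coincides with a wedge in $8B_j$. In the second case we call $B_j$ an *edge ball*.
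- There is a partition of unity $\zeta_j\in C_c^\infty(B_j)$ with $|D^k\zeta_j|\le Ct_j^{-k}$.

Moreover, there is $c>0$ such that $B(x,c\rho(x))$ meets no edge and at most one face, for all $x\in\overline\Omega\setminus S$.

### 2.1. Discretization

Let $(\mathcal T_h)$ be a quasi-uniform family of conforming tetrahedral meshes of $\Omega$ with mesh size $h\le1$. Let $V_h\subset V$ be the space of continuous piecewise linear functions. We denote nodal interpolation, the $L^2$ projection and the Ritz projection by $I_h$, $\Pi_h$ and $R_h$. The discrete problem is

$$\min_{Q\times V_h}J(q_h,u_h)\quad\text{subject to}\quad(\nabla u_h,\nabla\varphi_h)=(q_h,\varphi_h)\ \ \forall\varphi_h\in V_h,\qquad|\nabla u_h|\le1. \tag{2.6}$$

It has a unique solution $(\bar q_h,\bar u_h)$, with cost $\bar J_h$. Define $\Delta_h:V_h\to V_h$ by $(-\Delta_hv_h,\varphi_h)=(\nabla v_h,\nabla\varphi_h)$. Then $\bar q_h=-\Delta_h\bar u_h$, and $\|\bar q_h\|\le\|u^d\|$ by comparison with zero. Note also that $\Delta_hR_hv=\Pi_h\Delta v$.

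Constants may depend on $\Omega$, $u^d$, the quasi-uniformity constants and the chosen exponents. They never depend on $h$ or $j$.

We need two known estimates. First, for $0\le s<\frac12$,

$$\|\nabla(w-R_hw)\|\le Ch^s\|d^{1-s}\Delta w\|\qquad\text{if }w\in V,\ \Delta w\in Q. \tag{2.7}$$

This follows from $\|w\|_{H^{1+s}}\le C\|\Delta w\|_{H^{s-1}}$ [12] and the dual form of Hardy's inequality in $H_0^{1-s}(\Omega)$ [9, Section 1.4.4].

Second, let $B\subset\Omega$ be a ball of radius $R\ge C_*h$, with $C_*$ a sufficiently large constant. Let $v\in V\cap C(\overline\Omega)$ be Lipschitz in $B$. The interior estimate of Schatz and Wahlbin [17], combined with Poincaré's inequality, gives

$$\|\nabla(v-R_hv)\|_{L^\infty(\frac12B)}\le C\|\nabla(v-I_hv)\|_{L^\infty(B)}+CR^{-3/2}\|\nabla(v-R_hv)\|_B. \tag{2.8}$$

Its proof uses Galerkin orthogonality in $B$ only. By odd reflection of the functions and reflection of the mesh, (2.8) also holds on $B\cap\Omega$ if $B$ is centred in $\overline\Omega$ and $2B$ meets no edge and at most one face.

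## 3. Regularization

For $\gamma>0$, let $u_\gamma$ minimize

$$J(-\Delta u,u)+\tfrac\gamma2\|(|\nabla u|-1)^+\|^2\qquad\text{over }X.$$

Minimizing over $X$ excludes the edge singularities, and by Lemma 2.1 no feasible state is lost. Put $q_\gamma=-\Delta u_\gamma$, $f_\gamma=u^d-u_\gamma$ and

$$\kappa_\gamma=\gamma\,(1-1/|\nabla u_\gamma|)^+,\qquad\sigma_\gamma=\kappa_\gamma\nabla u_\gamma,\qquad\mu_\gamma=\kappa_\gamma|\nabla u_\gamma|^2\ge|\sigma_\gamma|.$$

Then $\sigma_\gamma\in H^1(\Omega)^3$, and

$$(\Delta u_\gamma,\Delta v)+(\sigma_\gamma,\nabla v)=(f_\gamma,v)\qquad\forall v\in X. \tag{3.1}$$

The penalized minimum is at most $\bar J$. Hence, as $\gamma\to\infty$, all weak limit points of $u_\gamma$ are feasible and optimal, and the costs converge. By (2.4), $u_\gamma\to\bar u$ in $H^2(\Omega)$, and therefore uniformly. Testing (3.1) with $u_\gamma$ bounds $\mu_\gamma$ in $L^1$. Along a subsequence, $\mu_\gamma$ converges weakly-$*$ to a finite measure $\mu\ge0$ on $\overline\Omega$.

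**Lemma 3.1.** *For $0\le\chi\in C^\infty(\overline\Omega)$,*

$$\|D^2(\chi\bar u)\|^2+\int\chi^2\,\mathrm d\mu\le2\int\chi|\nabla\chi||\bar u|\,\mathrm d\mu+C\big\||\nabla\chi||\nabla\bar u|+|D^2\chi||\bar u|\big\|^2+\int_\Omega\chi^2|f\bar u|. \tag{3.2}$$

*Proof.* Write $u=u_\gamma$ and test (3.1) with $\chi^2u$. We have

$$\Delta u\,\Delta(\chi^2u)=(\Delta(\chi u))^2-(2\nabla\chi\cdot\nabla u+u\Delta\chi)^2+2|\nabla\chi|^2u\Delta u,$$

$$\sigma_\gamma\cdot\nabla(\chi^2u)\ge(\chi^2-2\chi|\nabla\chi||u|)\mu_\gamma.$$

Integrate the term containing $u\Delta u$ by parts, use (2.4), and let $\gamma\to\infty$. □

**Lemma 3.2.** *For every $a\in(0,1)$,*

$$\int_\Omega r^{-a}|D^2\bar u|^2+\int r^{-a}\,\mathrm d\mu<\infty.$$

*Proof.* For a vertex $y$, take $\chi=(|x-y|^2+\delta^2)^{-a/4}$. Since $|\bar u|\le|x-y|$, we have $2\chi|\nabla\chi||\bar u|\le a\chi^2$. The first term on the right of (3.2) can thus be absorbed. The other two are bounded by $C\int_\Omega(|x-y|^{-a-2}+|f|)<\infty$. Finally, $\chi|D^2\bar u|\le|D^2(\chi\bar u)|+C|x-y|^{-1-a/2}$. Let $\delta\to0$. □

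For a ball $B$ of radius $R$ centred in $\overline\Omega$, set

$$A(B)=\|D^2\bar u\|_{2B}^2+\mu(\overline{2B})+R^4\|f\|_{2B}^2.$$

**Lemma 3.3.**

*(a) If $2B$ meets no edge and at most one face, then $\|D^3\bar u\|_B^2\le CR^{-2}A(B)$, and $\bar q$ vanishes on $B\cap\partial\Omega$.*

*(b) If $\Omega$ coincides in $2B$ with a wedge around the $z$-axis, then $\|\partial_zD^2\bar u\|_B^2\le CR^{-2}(A(B)+R)$.*

*Proof.* In case (a), odd reflection extends (3.1) to all of $2B$, and we let $\partial$ be any coordinate derivative. In case (b), let $\partial=\partial_z$. Denote the corresponding difference quotient by $D^\tau$. Take $\eta\in C_c^\infty(2B)$ with $0\le\eta\le1$, $\eta=1$ on $\frac32B$ and $|D^k\eta|\le CR^{-k}$.

We drop the index $\gamma$ and test (3.1) with $v=-\eta^2U$, where $U=D^{-\tau}D^\tau u$. The product rule and Young's inequality give, as $\tau\to0$,

$$\begin{aligned}(\Delta u,\Delta v)&=(D^\tau(\eta^2q),D^\tau q)-2(D^\tau(q\nabla\eta^2),D^\tau\nabla u)+(q\Delta\eta^2,U)\\&\ge\tfrac12\|\eta D^\tau q\|^2-CR^{-2}\|D^2u\|_{2B}^2-o(1).\end{aligned}$$

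Since $\sigma\in H^1$,

$$(\sigma,\nabla v)\to(\partial(\eta^2\sigma),\partial\nabla u)-(\sigma\cdot\nabla\eta^2,\partial^2u).$$

As $\kappa$ is a nondecreasing function of $|\nabla u|$, we have $\partial\sigma\cdot\partial\nabla u\ge\kappa|\partial\nabla u|^2$. The limit is therefore at least

$$\int\kappa\big(\eta^2|\partial\nabla u|^2-4\eta|\nabla\eta||\nabla u||\partial\nabla u|\big)\ge-4\int|\nabla\eta|^2\mu_\gamma.$$

Also $|(f,v)|\le C\|f\|_{2B}\|D^2u\|_{2B}$. Letting $\tau\to0$ and then $\gamma\to\infty$, we obtain $\|\eta\,\partial\bar q\|^2\le CR^{-2}A(B)$.

Part (a) now follows from interior regularity for the Laplacian, and from the fact that the reflected $\bar q$ is odd. For (b), apply (2.4) to $\eta D^\tau\bar u$ and use $|\nabla\bar u|\le1$. □

### 3.1. Structure of the solution

Let $P$ be a function that belongs to $H^2$ away from $S$ and vanishes on the faces. For $0<\vartheta<1$ define

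$$[P]_\vartheta=\sup_{\delta>0}\ \delta^{-\vartheta}\sum_{k=0}^2\|\rho^kD^kP\|_{\{\rho<\delta\}}.$$

The model case is $\rho^{-\lambda}\sin\lambda\theta$, for which $\vartheta=\beta$.

**Theorem 3.1.** *There is $\alpha_0\in(0,\frac12)$ such that, for $0<\alpha\le\alpha_0$ and $\varepsilon>0$, the following statements hold for all $j$, with $t=t_j$.*

*(a) $\|\rho D^2\bar u\|_{L^6(3B_j\cap\Omega)}\le Ct^{1/2-\varepsilon}$.*

*(b) $\|D^2\bar u\|^2_{B(x,R)}\le Ct^{-2\alpha-\varepsilon}R^{1+2\alpha}$ for $x\in2B_j$ and $R\le t/4$.*

*(c) $|\nabla\bar u|\le Ct^{-\varepsilon}(\rho/t)^\alpha$ in $B_j\cap\Omega$.*

*(d) $\zeta_j\bar q=\varphi_j+P_j$, where both summands are supported in $2B_j$, $\varphi_j\in V$, and*

$$\|\nabla\varphi_j\|\le Ct^{-1/2-\varepsilon},\qquad[P_j]_\beta\le Ct^{1/2-\beta-\varepsilon}.$$

*Proof.* *Step 1: scaling.* Put $u(x)=t^{-1}\bar u(x_j+tx)$ and $q=-\Delta u$. Replace $f$ by $t^3f(x_j+t\,\cdot)$ and $\mu$ by $t^{-1}\mu(x_j+t\,\cdot)$. This turns $B_j$ into the unit ball $B$, preserves (2.2), (2.3) and Lemmas 3.1 and 3.3, and keeps $\|f\|$ bounded. By Lemma 3.2,

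$$M:=1+\|D^2u\|_{8B}^2+\mu(8B)\le C_\varepsilon t^{-\varepsilon}\qquad\text{for all }\varepsilon>0.$$

It thus suffices to prove (a)–(d) for $t=1$ with constants bounded by a fixed power of $M$.

Summing Lemma 3.3(a) over a Whitney covering by balls with radii $c\rho$ gives $\|\rho D^3u\|_{4B}^2\le CM$. Sobolev's inequality yields (a). If $B$ is not an edge ball, then $\rho$ is comparable to one on $4B$, and (b)–(d) follow with $P_j=0$. From now on $B$ is an edge ball. Lemma 3.3(b) gives

$$\|\partial_zD^2u\|_{3B}^2\le CM. \tag{3.3}$$

*Step 2: a gain at the edge.* Let $0\le\zeta\in C_c^\infty(4B)$ equal one on $3B$. For $0<b\le\frac14$, put

$$\chi=\zeta\,(\rho^2+\delta^2)^{-b/2},\qquad G=\chi\,(\rho^{-1}|\nabla u|+\rho^{-2}|u|).$$

Using $|u|\le\rho$ and $|\nabla u|\le1$, we find on $4B$ that

$$2\chi|\nabla\chi||u|\le2b\chi^2+C,\qquad|\nabla\chi||\nabla u|+|D^2\chi||u|\le CbG+C\rho^{-b}.$$

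Applying (2.5) to $\chi u$ gives $\|G\|\le C\|D^2(\chi u)\|+C$. All these constants are independent of $b$ and $\delta$. Hence (3.2) implies

$$\|D^2(\chi u)\|^2\le Cb^2\|D^2(\chi u)\|^2+CM.$$

Fix a small $b$, absorb the first term on the right, and let $\delta\to0$. This gives $\|\rho^{-b}D^2u\|_{3B}^2\le CM$.

*Step 3: proof of (b) and (c).* Let $b'=b/(1+b)$. Then

$$|D^2u|=(\rho|D^2u|)^{b'}(\rho^{-b}|D^2u|)^{1-b'}.$$

By Hölder's inequality, (a) and Step 2, the norm of $D^2u$ in $L^p(3B\cap W)$ is at most $CM^{1/2}$, where $1/p=1/2-b'/3$.

Let $T\subset3B$ be the cylinder of radius $R$ and length one, centred at $x$ and parallel to the edge. Then $\|D^2u\|_T\le CM^{1/2}R^{2b'/3}$. By (3.3), the integral of $|D^2u|^2$ over any cross section of $T\cap W$ is at most

$$\|D^2u\|_T^2+2\|D^2u\|_T\|\partial_zD^2u\|_T\le CMR^{2b'/3}.$$

Integrating over a $z$-interval of length $2R$ proves (b), with $\alpha_0=b'/3$.

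By Morrey's Dirichlet growth theorem, the $C^\alpha$ norm of $\nabla u$ on $\overline{B\cap W}$ is at most $CM^{1/2}$. On the edge, $\nabla u$ is normal to both faces and hence zero. This proves (c).

*Step 4: proof of (d).* By (c), we have $|\nabla u|\le\frac12$ in $B\cap\{\rho<3\delta\}$ for $\delta=cM^{-1/(2\alpha)}$. There, (2.2) gives $-\Delta q=f$. With $\eta_\delta$ from Lemma 2.1, write $\zeta_jq=\zeta_j\eta_\delta q+\zeta'q$. The first summand lies in $H_0^1(W)$ by Step 1. For the second,

$$\Delta(\zeta'q)=-\zeta'f+2\operatorname{div}(q\nabla\zeta')-q\Delta\zeta'.$$

Thus $\|(1-\Delta)(\zeta_jq)\|_{H^{-1}(W)}\le C\delta^{-2}M^{1/2}$.

Let $\varphi\in H_0^1(W)$ solve $(1-\Delta)\varphi=(1-\Delta)(\zeta_jq)$, and put $P=\zeta_jq-\varphi$. Then $P$ solves $(1-\Delta)P=0$, lies in $H^1$ away from the edge, and vanishes on the faces. By (3.3),

$$\|\varphi\|_{H^1(W)}+\|P\|_{L^2(W)}+\|\partial_zP\|_{L^2(W)}\le C\delta^{-2}M^{1/2}.$$

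Take the Fourier transform of $P$ in $z$, and expand it in the functions $\sin k\lambda_e\theta$, where $\lambda_e=\pi/\omega_e>\frac12$. The $k$th coefficient solves the modified Bessel equation of order $k\lambda_e$. This equation has a nonzero solution in $L^2(\rho\,\mathrm d\rho)$ only if $k\lambda_e<1$. So $P=0$ at a convex edge. At a reentrant edge,

$$\widehat P(\rho,\theta,\xi)=g(\xi)K_{\lambda_e}(\langle\xi\rangle\rho)\sin\lambda_e\theta,\qquad\langle\xi\rangle=(1+\xi^2)^{1/2}.$$

By Plancherel's theorem, $\|g\|^2_{L^2(\mathbb R)}$ is a fixed multiple of $\|P\|^2_{L^2(W)}+\|\partial_zP\|^2_{L^2(W)}$. The bounds $|x^kK_{\lambda_e}^{(k)}(x)|\le Cx^{-\lambda_e}e^{-x/2}$ then give

$$\int_{\mathbb R}|\rho^kD^kP|^2\,\mathrm dz\le C\rho^{-2\lambda_e}\|g\|^2_{L^2(\mathbb R)},\qquad k=0,1,2.$$

Since $\lambda_e\le\lambda$, we obtain (d) on multiplying $\varphi$ and $P$ by a cutoff in $C_c^\infty(2B)$ that equals one on $B$. □

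Because $\beta<\frac12$, the bounds in (d) can be summed. We obtain

$$\bar q=P+\sum_j\varphi_j,\qquad P=\sum_jP_j,\qquad[P]_\beta<\infty. \tag{3.4}$$

The series converge in $L^2(\Omega)\cap W^{1,1}(\Omega)$. Indeed, summation over dyadic values of $\rho$ gives $\|\nabla P_j\|_{L^1}\le C[P_j]_\beta$, while $\|\varphi_j\|+\|\nabla\varphi_j\|_{L^1}\le Ct_j\|\nabla\varphi_j\|$.

## 4. Construction of feasible discrete states

We begin with a pointwise bound for the Ritz projection which does not require convexity.

**Lemma 4.1.** *There is $\nu_0\in(0,\frac12)$ with the following property. Let $0<\nu\le\nu_0$, let $h$ be small, and let $v\in V\cap C(\overline\Omega)$. With $g=\nabla(v-I_hv)$,*

$$\|\nabla(R_hv-I_hv)\|_\infty\le C\|g\|_{L^\infty(\{d>h\})}+Ch^{\nu-1}\sup_{y\in\partial\Omega}\Big(\int_\Omega\frac{|g|^2}{(|x-y|+h)^{1+2\nu}}\Big)^{1/2}. \tag{4.1}$$

*In particular, let $\nu<\alpha<1$, and suppose $v\in X$ satisfies $\|D^2v\|^2_{B(x,R)}\le A^2R^{1+2\alpha}$ for all balls. Then*

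$$\|\nabla(v-R_hv)\|_\infty\le CAh^\nu. \tag{4.2}$$

*Proof.* Put $e=R_hv-I_hv$, so that $(\nabla e,\nabla\varphi_h)=(g,\nabla\varphi_h)$ for all $\varphi_h\in V_h$. For $y\in\partial\Omega$ and $L\ge1$, let

$$\sigma=(|x-y|^2+L^2h^2)^{1/2},\qquad w=\sigma^{-1-2\nu},\qquad E=\|w^{1/2}\nabla e\|.$$

Apply Poincaré's inequality to the zero extension of $e$, on $B(y,Lh)$ and on the dyadic annuli around it. On those of small radius, $e$ vanishes on a fixed fraction of the set by the exterior cone condition. For the others, use Poincaré's inequality on $\Omega$. This gives $\int w\sigma^{-2}e^2\le CE^2$, uniformly in $y$, $\nu$ and $L$, as long as $Lh$ is small.

Since $\Delta w\le2\nu(1+2\nu)w\sigma^{-2}$, for small $\nu_0$ we have

$$(\nabla e,\nabla(we))=E^2-\tfrac12\int_\Omega e^2\Delta w\ge\tfrac12E^2.$$

As $e$ is piecewise linear, interpolation on each element gives

$$\|w^{-1/2}\nabla(we-I_h(we))\|\le CL^{-1}E.$$

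Testing with $I_h(we)$ thus yields $\frac12E^2\le CL^{-1}E^2+CE\|w^{1/2}g\|$. Fixing a large $L$, we obtain $E\le C\|w^{1/2}g\|$.

Given $x\in\Omega$, let $y$ be a nearest boundary point. If $d(x)\le Ch$, an inverse estimate gives $|\nabla e(x)|\le Ch^{\nu-1}E$. Otherwise, (2.8) on $B(x,d(x)/2)$ gives

$$|\nabla e(x)|\le C\|g\|_{L^\infty(\{d>h\})}+Cd(x)^{\nu-1}E.$$

This proves (4.1).

Under the assumption of (4.2), Morrey's theorem gives $\|g\|_\infty\le CAh^\alpha$. A dyadic summation gives $\int w|g|^2\le Ch^2\int w|D^2v|^2\le Ch^2A^2$. Insert both bounds in (4.1). □

The usual way to restore feasibility is to multiply by a constant slightly smaller than one [15, 19]. We use a factor that decreases to zero near the vertices. The Lipschitz bound (2.3) is just sufficient to control its gradient.

**Theorem 4.1.** *For every $s<\frac12$, we have $\bar J_h\le\bar J+Ch^s$.*

*Proof.* We may assume that $s>\frac14$ and that $h$ is small. Let $a=2s$ and

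$$w=h^s\sum_{y\in\mathcal Y}|x-y|^{-a},\qquad\phi=\big((1-w)^+\big)^3,\qquad v=\phi\bar u.$$

Then $v=0$ where $w\ge1$, in particular where $r\le h^{1/2}$. By (2.3), $|\bar u||\nabla w|\le aw$. Moreover $(1-w)^3+3w(1-w)^2\le1$ for $0\le w\le1$. Hence

$$|\nabla v|\le a+(1-a)\phi\le1-(1-a)w\qquad\text{where }w\le1. \tag{4.3}$$

For $k\le2$ we have $|D^k(1-\phi)|\le C\min(1,w)r^{-k}$. Consequently,

$$|\Delta(v-\bar u)|\le C\min(1,w)(|\bar q|+r^{-1}),\qquad|D^2v|\le C(|D^2\bar u|+r^{-1}).$$

Lemma 3.2 now gives $J(-\Delta v,v)\le\bar J+Ch^s$. Since $\|\Pi_h\Delta v\|\le\|\Delta v\|$ and $\|v-R_hv\|_{H^1}\le Ch$, also

$$J(-\Delta_hR_hv,R_hv)\le\bar J+Ch^s.$$

It remains to show that $|\nabla R_hv|\le1$.

Let $\alpha=\min(\alpha_0,\nu_0)$. For all balls,

$$\|D^2v\|^2_{B(x,R)}\le Ch^{-\alpha-\varepsilon}R^{1+2\alpha}.$$

For $R\le c\,r(x)$ this follows from Theorem 3.1(b), and for larger $R$ from Lemma 3.2. In both cases we use that $v=0$ for $r\le h^{1/2}$. Taking $\nu=3\alpha/4$ in (4.2) and $\varepsilon$ small, we get $\|\nabla(v-R_hv)\|_\infty\to0$. This settles all points where $|\nabla v|\le\frac12$.

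Let $|\nabla v(x)|>\frac12$ and $t=r(x)$. Then $w(x)<1$ and $t\ge h^{1/2}$. Since $|\nabla v|\le|\nabla\bar u|+C\rho/r$, Theorem 3.1(c) shows that $\rho(x)\ge c_\varepsilon t^{1+\varepsilon}$ for every $\varepsilon>0$.

We may thus apply (2.8) on $B=B(x,R)$, where $R=ct^{1+\varepsilon}\gg h$. Theorem 3.1(a) gives $\|D^2v\|_{L^6(2B\cap\Omega)}\le Ct^{-1/2-2\varepsilon}$. Therefore

$$|\nabla(v-R_hv)(x)|\le Ch^{1/2}t^{-1/2-2\varepsilon}+ChR^{-3/2}\le Ch^{1/2}t^{-1/2-2\varepsilon}.$$

Choose $\varepsilon$ with $\frac12+2\varepsilon\le a$. The right-hand side is then at most $Ch^{1/2-s}w(x)$, which for small $h$ is below $(1-a)w(x)$. Now (4.3) completes the proof. □

## 5. Analysis of the full discretization

The lower bound for $\bar J_h$ is governed by the consistency error

$$\mathcal E(p,v_h)=(p,-\Delta_hv_h)-(\nabla p,\nabla v_h),\qquad p\in L^2(\Omega)\cap W^{1,1}(\Omega),\ v_h\in V_h.$$

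It vanishes for $p\in V_h$. To localize it, we use a commutator estimate.

**Lemma 5.1.** *Let $t\ge h$, and let $\zeta$ be smooth with $|D^k\zeta|\le Ct^{-k}$ for $k\le2$. Let $Z$ be the union of the elements on which $\zeta$ is not constant. For $v_h,\varphi_h\in V_h$,*

$$|(\nabla I_h(\zeta v_h),\nabla\varphi_h)-(\nabla v_h,\nabla I_h(\zeta\varphi_h))|\le C\big(t^{-1}\|\nabla v_h\|_Z+t^{-2}\|v_h\|_Z\big)\|\varphi_h\|_Z.$$

*Proof.* Without the operators $I_h$, the difference equals $-(2\nabla\zeta\cdot\nabla v_h+v_h\Delta\zeta,\varphi_h)$. The interpolation errors vanish outside $Z$. On an element $T\subset Z$,

$$\|\nabla(\zeta v_h-I_h(\zeta v_h))\|_T\le Ch\big(t^{-1}\|\nabla v_h\|_T+t^{-2}\|v_h\|_T\big),$$

and likewise for $\varphi_h$. Conclude with the inverse estimate $\|\nabla\varphi_h\|_T\le Ch^{-1}\|\varphi_h\|_T$. □

**Lemma 5.2.** *Let $v_h\in V_h$ satisfy $|\nabla v_h|\le1$, and put $q_h=-\Delta_hv_h$.*

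*(a) If $\varphi\in V$ is supported in $2B_j$, then*

$$|\mathcal E(\varphi,v_h)|\le Ch^\beta t_j^{1-\beta}\|\nabla\varphi\|\,(1+\|q_h\|).$$

*(b) If $0<\vartheta<1$ and $[P]_\vartheta<\infty$, then*

$$|\mathcal E(P,v_h)|\le Ch^\vartheta[P]_\vartheta(1+\|q_h\|),\qquad\|P-\Pi_hP\|\le Ch^\vartheta[P]_\vartheta.$$

*In (b), one may replace $h$ by the largest diameter of the elements meeting $\operatorname{supp}P$. The constant depends on the mesh only through the shapes of these elements.*

*Proof.* (a) Write $t=t_j$. For $t\le4h$, use $\|\varphi\|+\|\nabla\varphi\|_{L^1}\le Ct\|\nabla\varphi\|$.

For $t>4h$, take a cutoff $\zeta\in C_c^\infty(4B_j)$ that equals one on $3B_j$, and put $w_h=I_h(\zeta v_h)$. Let $D$ be the union of the elements on which $\zeta\equiv1$. Lemma 5.1 and (2.3) give

$$|(\nabla w_h,\nabla\varphi_h)-(q_h1_D,\varphi_h)|\le C(1+\|q_h\|)\|\varphi_h\|_Z\qquad\forall\varphi_h\in V_h.$$

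The functional on the left is thus represented by a function in $L^2(Z)$. Hence $w_h=R_hw$, where $g=-\Delta w$ is supported in $5B_j$, equals $q_h$ on $2B_j$, and satisfies $\|g\|\le C(1+\|q_h\|)$. Since $w_h=v_h$ on $2B_j$,

$$\mathcal E(\varphi,v_h)=(\nabla\varphi,\nabla(w-R_hw)).$$

Apply (2.7) with $s=\beta$, noting that $d\le Ct$ on $5B_j$.

(b) Let $P_h=I_h(\eta_hP)$, with $\eta_h$ from Lemma 2.1. We sum over dyadic values $\delta$ of $\rho$ and use $|\{\rho<\delta\}|\le C\delta^2$. The interpolation estimates give

$$\|P-P_h\|\le C[P]_\vartheta\Big(h^\vartheta+h^2\sum_{\delta\ge h}\delta^{\vartheta-2}\Big)\le Ch^\vartheta[P]_\vartheta,$$

$$\|\nabla(P-P_h)\|_{L^1}\le C[P]_\vartheta\Big(\sum_{\delta\le2h}\delta^\vartheta+h\sum_{\delta\ge h}\delta^{\vartheta-1}\Big)\le Ch^\vartheta[P]_\vartheta.$$

Since $\mathcal E(P,v_h)=\mathcal E(P-P_h,v_h)$, the claims follow. Only elements meeting $\operatorname{supp}P$ were used. □

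**Theorem 5.1.** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron, $u^d\in L^2(\Omega)$, and $(\mathcal T_h)$ quasi-uniform. The solutions of (2.1) and (2.6) satisfy*

$$|\bar J-\bar J_h|\le Ch^\beta,\qquad\|\bar q-\bar q_h\|+\|\bar u-\bar u_h\|_{H^1}\le Ch^{\beta/2}.$$

*For nonconvex $\Omega$, the exponent is $\beta=1-\pi/\omega$, where $\omega$ is the smallest reentrant dihedral angle. For convex $\Omega$, any $\beta<\frac12$ is admissible.*

*Proof.* Mollify the zero extension of $\operatorname{sign}(\bar u_h)(|\bar u_h|-\delta)^+$ at scale $\delta/2$. This gives functions in $\mathcal K\cap C_c^\infty(\Omega)$. As $\delta\to0$, they converge to $\bar u_h$ uniformly, and their gradients converge weakly-$*$ in $L^\infty$. By (3.4), $\nabla\bar q\in L^1$. We may therefore integrate by parts in (2.2) and pass to the limit, obtaining

$$(\nabla\bar q,\nabla\bar u_h)-(f,\bar u_h)\ge\|\bar q\|^2-(f,\bar u).$$

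Expanding the quadratic functional $J$ now gives

$$\bar J_h-\bar J\ge\tfrac12\|\bar q-\bar q_h\|^2+\tfrac12\|\bar u-\bar u_h\|^2+\mathcal E(\bar q,\bar u_h). \tag{5.1}$$

By (3.4), Theorem 3.1(d) and Lemma 5.2, with $\varepsilon<\frac12-\beta$,

$$|\mathcal E(\bar q,\bar u_h)|\le Ch^\beta\Big([P]_\beta+\sum_jt_j^{1/2-\beta-\varepsilon}\Big)\le Ch^\beta.$$

Together with Theorem 4.1, this proves the estimates for the cost and the control. Finally, $\|\bar u-R_h\bar u\|_{H^1}\le Ch$ and $\|R_h\bar u-\bar u_h\|_{H^1}\le C\|\bar q-\bar q_h\|$. □

## 6. Sharpness of the estimates

Let $\Omega$ be nonconvex. Choose an edge with angle $\omega$, and put the origin at an interior point of it. Take $\rho_0$ so small that $\Omega$ coincides with the wedge in $B(0,10\rho_0)$. Let $\chi$ be a smooth cutoff that equals one on $[0,1]$ and vanishes on $[2,\infty)$. For a nonzero $m\in C_c^\infty(-\rho_0,\rho_0)$, define

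$$\bar u=-\frac{m(z)}{4\beta}\,\chi(\rho/\rho_0)\,\rho^{2-\lambda}\sin\lambda\theta,\qquad\bar q=-\Delta\bar u,\qquad f=-\Delta\bar q,\qquad u^d=\bar u+f. \tag{6.1}$$

The derivatives are taken pointwise in $\Omega$. For $\rho<\rho_0$,

$$\bar q=\Big(m\rho^{-\lambda}+\frac{m''}{4\beta}\rho^{2-\lambda}\Big)\sin\lambda\theta.$$

Hence $[\bar q]_\beta<\infty$ and $|f|\le C\rho^{-\lambda}$, so $u^d\in L^2(\Omega)$. We scale $m$ so that $|\nabla\bar u|\le\frac14$.

Integrate by parts outside $\{\rho<\delta\}$ and let $\delta\to0$. The error terms are $O(\delta^\beta)$. We find that $(\nabla\bar q,\nabla v)=(f,v)$ for Lipschitz $v\in V$, and that $(\bar q,-\Delta v)=(f,v)$ for $v\in\mathcal K$. By (2.2), the pair in (6.1) solves (2.1). Moreover, for all $v_h\in V_h$,

$$J(-\Delta_hv_h,v_h)-\bar J=\tfrac12\|\bar q+\Delta_hv_h\|^2+\tfrac12\|\bar u-v_h\|^2+\mathcal E(\bar q,v_h), \tag{6.2}$$

where $\mathcal E(\bar q,v_h)=(\bar q,-\Delta_hv_h)-(f,v_h)$.

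Let $(\mathcal T_h)$ be any quasi-uniform family, and put $\ell=h^{1/2}$. For $N\in\mathbb N$ we define a refinement $\mathcal T_h^N$, with $\mathcal T_h^1=\mathcal T_h$. For $N>1$, consider the elements that meet the slabs

$$z/\ell\in[0.5,1]+\mathbb Z.$$

Split each of them into $N^3$ tetrahedra by edgewise subdivision [7]. These have diameter at most $Ch/N$ and are shape regular uniformly in $N$. To restore conformity, treat each remaining element with a subdivided edge as follows. First cone from its barycentre each undivided face that has such an edge. Then cone the element from its barycentre.

For fixed $N$ the resulting family is quasi-uniform. It agrees with $\mathcal T_h$ at distances greater than $2h$ from the slabs, and $V_h\subset V_h^N$.

A superscript $N$ refers to this mesh, and so does $\mathcal E$. In the rest of this section, $c$ and $C$ are independent of $N$, and $o(\cdot)$ refers to $h\to0$ with $N$ fixed. We fix smooth 1-periodic functions $\Theta_0,\Theta_1\ge0$ with mean value one, supported in $[0.2,0.3]+\mathbb Z$ and $[0.5,1]+\mathbb Z$, respectively.

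The first lemma shows that the discrete problem lowers its cost by using the edge singularity between the slabs.

**Lemma 6.1.** *There is $c_1>0$, independent of $N$, such that $\bar J-\bar J_h^N\ge c_1h^\beta$ for $h\le h_0(N)$.*

*Proof.* Let

$$\psi=m(z)\,\Theta_0(z/\ell)\,\chi(\rho/\ell)\,\rho^\lambda\sin\lambda\theta.$$

Then $|D^k\psi|\le C\rho^{\lambda-k}$. Since $\rho^\lambda\sin\lambda\theta$ is harmonic, $\|\Delta\psi\|\le C\ell^{-\beta}$.

The function $g=\nabla(\psi-I_h\psi)$ satisfies $|g|\le C\rho^{\lambda-1}\min(1,h/\rho)$. The integral of $|g|^2$ over each plane $z=\text{const}$ is thus at most $Ch^{2\lambda}$, and the integral in (4.1) is at most $Ch^{2\lambda-2\nu}$. On the unrefined mesh we conclude that

$$\|\nabla(\psi-R_h\psi)\|\le Ch^\lambda,\qquad\|\nabla R_h\psi\|_\infty\le Ch^{-\beta}.$$

Take a cutoff $\zeta$ with $|D^k\zeta|\le C\ell^{-k}$, equal to one within distance $\ell/20$ of $\operatorname{supp}\psi$ and to zero beyond distance $\ell/10$. Put $w_h=I_h(\zeta R_h\psi)$. Since $d\le C\ell$ on its support,

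$$\|\nabla w_h\|_\infty\le Ch^{-\beta},\qquad\|w_h\|_\infty\le C\ell h^{-\beta}=o(1).$$

For small $h$, no element meeting $\operatorname{supp}\zeta$ is refined. We may therefore apply Lemma 5.1 on $\mathcal T_h$ with test functions $\varphi_h\in V_h^N$. On the set $Z$ we have $\psi=0$ and $d\le C\ell$. Using Hardy's inequality $\|e/d\|\le C\|\nabla e\|$ for $e=\psi-R_h\psi$, we obtain

$$|(\nabla w_h,\nabla\varphi_h)+(\Delta\psi,\varphi_h)|\le C\ell^{-1}h^\lambda\|\varphi_h\|.$$

As $\lambda>\frac12$, this shows that $\|\Delta_h^Nw_h-\Pi_h^N\Delta\psi\|=o(1)$. In particular, $\|\Delta_h^Nw_h\|^2\le Ch^{-\beta}$.

By Lemma 5.2(b), $\|\bar q-\Pi_h^N\bar q\|\le\|\bar q-\Pi_h\bar q\|\le Ch^\beta$. Both $w_h$ and $\psi$ tend to zero uniformly. Hence

$$\mathcal E(\bar q,w_h)=(\bar q,-\Delta\psi)-(f,\psi)+o(1).$$

By Green's formula, the first two terms on the right sum to

$$\lim_{\delta\to0}\int_{\rho=\delta}(\bar q\,\partial_\rho\psi-\psi\,\partial_\rho\bar q)=\pi\int m^2\Theta_0(z/\ell)\,\mathrm dz=\pi\int m^2\,\mathrm dz+o(1).$$

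Now set $v_h=R_h^N\bar u-c_0h^\beta w_h$. Since $|D^2\bar u|\le C\rho^{-\lambda}$, estimate (4.2) applies with $\alpha=\beta$. It gives $|\nabla R_h^N\bar u|\le\frac12$ for small $h$. Thus $v_h$ is feasible if $c_0$ is small, independently of $N$. Furthermore,

$$\mathcal E(\bar q,R_h^N\bar u)=\|\Pi_h^N\bar q\|^2-\|\bar q\|^2+(f,\bar u-R_h^N\bar u)\le Ch.$$

Inserting these estimates in (6.2), we obtain

$$\bar J_h^N-\bar J\le\Big(Cc_0^2-c_0\pi\int m^2\,\mathrm dz\Big)h^\beta+o(h^\beta).$$

Choose $c_0$ small enough. □

In the slabs, the finer mesh allows only a much smaller singular coefficient. The gain in Lemma 6.1 therefore requires this coefficient to oscillate, which is visible in the control. The next lemma makes this precise.

**Lemma 6.2.** *We have*

$$|\mathcal E(\bar q,\bar u_h^N)|\le CN^{-\beta}h^\beta+Ch^{\beta/2}\|\bar q-\bar q_h^N\|+o(h^\beta).$$

*Proof.* Let $\Xi$ be 1-periodic with $\Xi''=1-\Theta_1$. Put

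$$p_0=\chi(\rho/\ell)\,\rho^{-\lambda}\sin\lambda\theta,\qquad F=\ell^2m\,\Xi\,p_0.$$

Here and below, $\Theta_1$, $\Xi$ and $\Xi'$ are evaluated at $z/\ell$. Then $\bar q=p_1+p_2+p_3+p_4$, where

$$p_1=m\Theta_1p_0,\qquad p_2=\partial_z^2F,\qquad p_3=-(2\ell m'\Xi'+\ell^2m''\Xi)p_0,\qquad p_4=\bar q-mp_0.$$

Direct differentiation gives

$$[p_1]_\beta\le C,\qquad[p_3]_\beta\le C\ell,\qquad[p_4]_{1/2}\le C\ell^{\beta-1/2}.$$

The function $p_1$ is supported in the slabs. By Lemma 5.2(b), it contributes at most $C(h/N)^\beta$. The same lemma shows that $p_3$ and $p_4$ contribute $o(h^\beta)$, because $h^{1/2}\ell^{\beta-1/2}=h^{1/4+\beta/2}$ and $\beta<\frac12$.

It remains to treat $p_2$. It is supported in $\{\rho\le2\ell\}$, and

$$|p_2|+|\Delta F|+\ell^2|\Delta p_2|\le C\rho^{-\lambda}.$$

Let $y\in V$ solve $-\Delta y=\bar q_h^N-\bar q$, and put $\tilde u=\bar u+y$. Then $\bar u_h^N=R_h^N\tilde u$. Integration by parts as after (6.1) gives

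$$(\nabla p_2,\nabla\bar u_h^N)=-(\Delta p_2,\bar u_h^N),\qquad(p_2,\bar q)+(\Delta p_2,\bar u)=0.$$

Consequently,

$$\mathcal E(p_2,\bar u_h^N)=(p_2,\bar q_h^N-\bar q)+(\Delta F,\partial_z^2y)+(\Delta p_2,\bar u_h^N-\tilde u).$$

Difference quotients along the edge bound the $L^2$ norm of $\partial_z^2y$ in $B(0,3\rho_0)\cap\Omega$ by $C\|\Delta y\|$. Since $\|p_2\|+\|\Delta F\|\le C\ell^\beta$, the first two terms are at most $Ch^{\beta/2}\|\bar q-\bar q_h^N\|$.

For the third term, use the Aubin–Nitsche argument and apply (2.7) to both factors. This gives

$$|(\Delta p_2,\bar u_h^N-\tilde u)|\le Ch^{2s}\|d^{1-s}\Delta p_2\|\le Ch^{2s}\ell^{\beta-1-s}=Ch^{(3s+\beta-1)/2}.$$

Choosing $s<\frac12$ with $3s>1+\beta$ makes this $o(h^\beta)$. □

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^3$ be a nonconvex bounded Lipschitz polyhedron, and let $u^d\in L^2(\Omega)$ be given by (6.1).*

*(a) For every quasi-uniform family of meshes there is $c>0$ such that, for small $h$,*

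$$\bar J-\bar J_h\ge ch^{1-\pi/\omega}.$$

*(b) Every quasi-uniform family has a quasi-uniform family of refinements, with mesh size comparable to $h$, on which for small $h$*

$$\|\bar q-\bar q_h\|\ge ch^{(1-\pi/\omega)/2},\qquad\text{although}\qquad\|\bar q-\Pi_h\bar q\|\le Ch^{1-\pi/\omega}.$$

*Proof.* Part (a) is Lemma 6.1 with $N=1$. For (b), combine (6.2) with Lemmas 6.1 and 6.2 to get

$$c_1h^\beta\le\bar J-\bar J_h^N\le-\mathcal E(\bar q,\bar u_h^N)\le CN^{-\beta}h^\beta+Ch^{\beta/2}\|\bar q-\bar q_h^N\|+o(h^\beta).$$

Fix $N$ with $CN^{-\beta}\le c_1/2$, and let $h$ be small. The bound for the projection error was shown in the proof of Lemma 6.1. □

**Remark 6.1.** In this example $|\nabla\bar u|\le\frac14$ everywhere. Hence no assumption on the active set of the continuous problem, not even that it is empty, can improve the orders for the cost and the control in Theorem 5.1 on nonconvex polyhedra. Part (b) does not exclude faster convergence of the controls on special families of meshes.
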